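# When is imputation by data depth optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation by data depth completes an observation so as to make it as deep as possible. For elliptical distributions this is known to reproduce the conditional mean. We determine all distributions for which some depth does so. We work at the population level, with smooth positive densities obeying a mild tail bound, and require optimality in every linear coordinate system. With one observed coordinate, only the Tukey depth and its increasing transforms can be optimal. With a fixed number $m\ge2$ of observed coordinates, an optimal depth exists exactly when all $m$-dimensional marginals are generated by one nested family of ellipsoids. These need be neither concentric nor homothetic, which yields new, skewed examples. In dimension at least three, however, a single depth can be optimal for both one and two missing entries only if the distribution is elliptical. This holds under squared and under absolute error, and iterative regression with exact regression functions has the same limitation. For each non-elliptical distribution in these dimensions, the excess squared error, averaged over rotations, is bounded away from zero uniformly over quasiconcave depths without plateaus.

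## 1 Introduction

Single imputation replaces the missing entries of an observation by predictions. When values are missing at random, the best prediction is the conditional mean under squared error and the conditional median under absolute error. There is one such prediction problem for each missingness pattern, so practical methods try to serve all patterns with one object.

Two strategies are common. Conditional methods fit one regression per variable and cycle through them (e.g., Stekhoven and Bühlmann, 2012). Joint methods fit one function on the sample space and optimize it over the missing coordinates. Mozharovskyi, Josse and Husson (2020) proposed to take a statistical depth as this function, which gives an affine equivariant method that needs no model. They proved consistency for elliptical distributions when one row or one column is incomplete, and studied other distributions by simulation. This leaves open how far beyond ellipticity the method can be right, and whether a better depth would take it further.

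Earlier results concern particular depths. Mahalanobis depth imputes linearly, and linearity of all regressions characterizes elliptical distributions (Hardin, 1982; Eaton, 1986). For the Tukey depth, a theorem going back to Dupin identifies a point with the barycenter of the hyperplane bounding its minimal halfspace (Hassairi and Regaieg, 2008; Nagy, Schütt and Werner, 2019). Dutta, Ghosh and Chaudhuri (2011) compare Tukey contours with density contours. We know of no result that leaves the depth free.

Here we leave both the depth and the distribution free. As soon as two coordinates are observed, an optimal depth must have ellipsoidal contours, even if we do not assume it quasiconcave. The distribution need not be elliptical, and we describe all the possibilities. Ellipticity is forced when the same depth has to serve two consecutive numbers of missing entries.

The last statement rests on a characterization of independent interest: a regular distribution in dimension at least three is elliptical if every planar conditional distribution is halfspace symmetric about its mean. This is an analogue for densities of Brunn's theorem that a convex body with centrally symmetric plane sections is an ellipsoid (see Soltan, 2019). Our examples show that the words "about its mean" cannot be dropped. Quadrics are forced in a related way in the work of Berger (1995) on caustics and of Boman (2021) on Radon transforms.

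Section 2 defines optimality. Section 3 classifies the optimal depths and distributions for a given number of missing entries. Section 4 treats several patterns at once, including iterative regression, and Section 5 discusses the scope of the results. All proofs are in the supplementary materials.

## 2 Optimal imputation by depth maximization

### 2.1 Imputation on flats

Throughout, $X$ is a random vector in $\mathbb R^d$, $d\ge2$, with a regular density $f$.

**Definition 1.** A density $f$ is *regular* if it is positive and infinitely differentiable, and there is $\delta>0$ such that $|\partial^a f(x)|\le C_a(1+|x|)^{-d-\delta-|a|}$ for every multi-index $a$.

Normal, skew-normal and Student densities, including the Cauchy, are regular, as are their finite mixtures. Marginals and normalized restrictions to affine subspaces of a regular density are regular.

The completions of an observation with $k$ missing entries form a *$k$-flat* $L$, that is, a $k$-dimensional affine subspace. For $1\le k\le d-1$, the conditional mean
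$$b(L)=\int_L xf\Big/\int_L f$$
exists and depends smoothly on $L$. Depth imputation returns a maximizer of the depth on $L$.

For an affine invariant depth, imputing $k$ coordinates of $AX$ amounts to maximizing the depth of $X$ over a $k$-flat. Every $k$-flat arises for some invertible $A$, and even for some rotation. A guarantee for an affine invariant model, such as the elliptical one, is therefore a statement about all flats.

**Definition 2.** A *centrality function* is an upper semicontinuous $D:\mathbb R^d\to[0,\infty)$ that vanishes at infinity. It is *$k$-optimal* if $b(L)$ is its unique maximizer on every $k$-flat $L$.

We do not impose the remaining depth axioms of Zuo and Serfling (2000), and $D$ may depend on $f$ in any way. Recall that a density is *halfspace symmetric* about $c$ if every hyperplane through $c$ bisects its mass. A positive density has at most one such center.

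### 2.2 Ellipsoidal families

**Definition 3.** An *ellipsoidal family* consists of a point $K_0=\{\mu_0\}$ and solid ellipsoids
$$K_t=\{x:(x-\mu_t)^\top\Sigma_t^{-1}(x-\mu_t)\le1\},\qquad t>0,$$
such that $K_s\subset\operatorname{int}K_t$ for $s<t$ and the boundaries $\partial K_t$, $t\ge0$, cover $\mathbb R^d$.

Put $\lambda(x)=t$ for $x\in\partial K_t$. Since $\{\lambda\le t\}=K_t$ and $\{\lambda<t\}=\operatorname{int}K_t$, the function $\lambda$ is continuous. It has a unique minimizer on each flat, which we call the *deepest point* of that flat. Sections and projections of an ellipsoidal family are ellipsoidal families, up to reindexing.

**Definition 4.** $X$ is a *shell mixture* over $(K_t)$ if $X\overset{D}{=}\mu_\tau+\Sigma_\tau^{1/2}U$, where $U$ is uniform on the unit sphere and $\tau>0$ is independent of $U$.

Elliptical distributions are the shell mixtures over concentric homothetic ellipsoids.

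## 3 Which depth is optimal?

### 3.1 One observed coordinate: Tukey depth

Define the quantiles $Q_\alpha(u)$ by $P(u\cdot X>Q_\alpha(u))=\alpha$ for $u\ne0$, with $Q_\alpha(0)=0$.

**Proposition 1 (Uniqueness of the Tukey depth).** *A $(d-1)$-optimal centrality function exists if and only if $Q_\alpha$ is convex for every $\alpha\in(0,1/2)$. In that case the Tukey depth is $(d-1)$-optimal, and every $(d-1)$-optimal centrality function is a strictly increasing function of it.*

Sufficiency is essentially Dupin's theorem. The converse is what we need later. The condition holds for all centrally symmetric log-concave densities (Meyer and Reisner, 1991; Bobkov, 2010). In the plane, depth imputation is thus optimal on a large nonparametric class.

### 3.2 Several observed coordinates: ellipsoidal contours

Let $u\mapsto\Omega_m(|u|^2)$ be the characteristic function of the uniform distribution on the unit sphere of $\mathbb R^m$. Write $P_E$ for the orthogonal projection onto a subspace $E$.

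**Theorem 1 (Classification under squared error).** *Let $f$ be regular, $1\le k\le d-2$ and $m=d-k$. The following are equivalent.*

1. *There is a $k$-optimal centrality function.*
2. *The conditional distribution on every $(k+1)$-flat is halfspace symmetric.*
3. *There are an ellipsoidal family $(K_t)$ and a probability measure $\pi$ on $(0,\infty)$ such that*
$$\mathbb E\,e^{iu\cdot X}=\int e^{iu\cdot\mu_t}\,\Omega_m(u^\top\Sigma_tu)\,\pi(dt),\qquad u\in\mathbb R^d.\tag{1}$$

*In that case $e^{-\lambda}$ is $k$-optimal, and every $k$-optimal centrality function is a strictly decreasing function of $\lambda$.*

Equation (1) says that for every $m$-dimensional $E$, the marginal $P_EX$ is the shell mixture over $(P_EK_t)$ with $\tau\sim\pi$. One might expect the compatibility of all these marginals to force ellipticity. It does not.

**Proposition 2 (Non-elliptical examples).** *Let $1\le k\le d-2$ and $m=d-k$. Let $a(t)$ be a vector and $B(t)$ a symmetric matrix, both smooth with compact support in $(0,\infty)$. Put*
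$$\mu_t=\varepsilon a(t),\qquad \Sigma_t=t^2I+\varepsilon B(t),$$
*and let $\pi$ be the chi distribution with $m$ degrees of freedom. For all small $\varepsilon>0$, (1) defines a regular log-concave density satisfying the conditions of Theorem 1. It is not elliptical unless $a\equiv0$ and every $B(t)$ is a multiple of $I$. It is not centrally symmetric unless $a\equiv0$.*

### 3.3 Absolute error

**Theorem 2 (Classification under absolute error).** *Let $f$ be regular and $d\ge3$. There is a centrality function whose unique maximizer on every line is the conditional median if and only if $X$ is a shell mixture.*

A skewed example is $Z+\varepsilon a(|Z|)$, with $Z$ standard normal, $a\not\equiv0$ as above and $\varepsilon$ small.

## 4 Beyond ellipticity: one depth for all patterns

### 4.1 Rigidity and iterative regression

An incomplete data set usually contains rows with one missing entry and rows with two, and the same depth is used for both.

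The same issue arises for *oracle iterative regression*, which replaces each missing coordinate in turn by its exact conditional mean given the current values of all other coordinates. For normal data, its fixed point is the joint conditional mean. This was the starting point of Mozharovskyi et al. (2020).

**Theorem 3 (Rigidity).** *Let $f$ be regular and $d\ge3$. The following are equivalent.*

- (a) *$X$ is elliptical.*
- (b) *Some centrality function is both $k$-optimal and $k'$-optimal, for some $1\le k<k'\le d-1$ with $k'-k\le2$.*
- (c) *For some $1\le k\le d-2$, the conditional distribution on every $(k+1)$-flat is halfspace symmetric about its mean.*
- (d) *In every linear coordinate system, the conditional mean of two missing entries is always a fixed point of oracle iterative regression.*
- (e) *Some centrality function has unique maximizers on lines and planes, and in every linear coordinate system these impute one or two missing entries by their conditional medians.*

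When $k'=k+1$, the function in (b) can be completely arbitrary. Indeed, its maximizer on a $(k+1)$-flat also maximizes it on each $k$-flat through that point, which gives (c) by Lemma 1 below. The obstruction therefore applies to local depth (Paindaveine and Van Bever, 2013) as well.

It matters that the same function is used twice. For $d=3$, Proposition 2 with $a\equiv0$ gives non-elliptical distributions that have a $1$-optimal depth and for which the Tukey depth is $2$-optimal.

### 4.2 A uniform lower bound

Theorem 3 leaves room for depths that come arbitrarily close to optimality. For quasiconcave depths without plateaus we can exclude this too.

Let $\mathcal D$ be the class of quasiconcave centrality functions all of whose level sets $\{D=a\}$ have Lebesgue measure zero. Let $y_D(L)$ be any measurable choice of a maximizer of $D$ on $L$. Let $L_k=X+V_k$, where $V_k$ is a uniformly distributed $k$-dimensional subspace independent of $X$, and set
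$$\Delta(D)=\sum_{k=1}^2\mathbb E\,|y_D(L_k)-b(L_k)|^2 .$$
When second moments exist, the $k$th term is the excess squared error over the Bayes imputation of $k$ entries in randomly rotated coordinates.

**Theorem 4 (Uniform excess error).** *Let $f$ be regular and $d\ge3$. The infimum of $\Delta(D)$ over all $D\in\mathcal D$ and all choices $y_D$ is zero if and only if $X$ is elliptical.*

## 5 Conclusions

In dimension at least three, the elliptical assumption behind depth imputation cannot be weakened: among regular densities, no larger affine invariant model allows one affine invariant depth to impute all patterns optimally. For a fixed number of missing entries there is a strictly larger model, described by Proposition 1 or Theorem 1. On it, the optimal depth ranks two points by their Tukey depth in the conditional distribution on any $(k+1)$-flat through them.

Our results concern a depth attached to the complete-data distribution and used in all coordinate systems. They do not cover a function tailored to one coordinate system, such as a depth recomputed from a sample with a non-vanishing share of imputed values. They also concern prediction only. Drawing imputations at random, as inference requires, is a different problem (Liu et al., 2014; van Buuren, 2026). We do not know whether the restriction $k'-k\le2$ in Theorem 3(b) can be removed.

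---

# Supplementary materials: Proofs

We use two classical characterizations of quadrics.

**(F1)** A convex body all of whose plane sections through interior points are ellipses is an ellipsoid (see Soltan, 2019).

**(F2)** (Maschke–Pick–Berwald; see Nomizu and Sasaki, 1994.) Consider a connected smooth surface in $\mathbb R^3$ with definite second fundamental form. Suppose that at each point, when the surface is written as a graph over its tangent plane, the cubic Taylor term is divisible by the quadratic one. Then the surface lies in a quadric.

## S.1 Preliminaries

**Lemma 1 (Dupin).** *Let $g$ be regular on $\mathbb R^n$, $n\ge2$. For a unit vector $u$, let $H=\{u\cdot x=y\}$ and let $M(u,y)$ be the mass of $\{u\cdot x>y\}$. Then*
$$dM=\Big(\int_Hg\Big)\big(b(H)\cdot du-dy\big).\tag{2}$$
*Hence the supporting hyperplanes of an ellipsoid or a point all cut off the same mass if and only if each has its mean at the contact point. In particular, $g$ is halfspace symmetric about $c$ if and only if $b(H)=c$ for all $H\ni c$.*

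*Proof.* The normal velocity of $H$ at $x$ is $dy-x\cdot du$, which gives (2). A support function $h$ satisfies $dh=x\cdot du$, where $x$ is the contact point. Finally, $b(H)-x$ is orthogonal to $u$, and the sphere is connected. ∎

**Proof of Proposition 1:** The function $Q_\alpha$ is positively homogeneous and smooth away from $0$. By (2) and Euler's identity, $\nabla Q_\alpha(u)=b(H)$ for $H=\{u\cdot x=Q_\alpha(u)\}$. The Tukey region of level $\alpha$ is
$$C_\alpha=\{x:u\cdot x\le Q_\alpha(u)\text{ for all }u\}.$$

Suppose that $Q_\alpha$ is convex for all $\alpha<1/2$, and hence for $\alpha=1/2$. Then it is the support function of $C_\alpha$. On $H$ the Tukey depth is at most $\alpha$, with equality exactly on $C_\alpha\cap H=\{\nabla Q_\alpha(u)\}$. So the Tukey depth is $(d-1)$-optimal.

Conversely, let $D$ be $(d-1)$-optimal. Fix a hyperplane $H_0$ and put $a=D(b(H_0))$, which is positive by uniqueness of the maximizer. Let $C$ be the convex hull of the compact set $\{D\ge a\}$, with support function $h$.

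Where $h$ is differentiable, the supporting hyperplane meets $C$ only at $\nabla h(u)$. This point is extreme, so it lies in $\{D\ge a\}$. It therefore maximizes $D$ on that hyperplane and is its mean. By (2), the Lipschitz function $M(u,h(u))$ is a constant $\alpha$, and $\alpha\le1/2$ by considering $\pm u$.

Thus $h=Q_\alpha$ is smooth, and every supporting hyperplane meets $C=C_\alpha$ in one point. So $C$ is a point or a strictly convex body, and $\partial C\subset\{D\ge a\}$. If $H_0$ met the interior of $C$, it would contain two points of $\partial C$, contradicting uniqueness. Hence $H_0$ supports $C$ at $b(H_0)$. Since $H_0$ was arbitrary, every $\alpha\in(0,1/2]$ occurs and every such $Q_\alpha$ is convex.

A point $z$ of Tukey depth $\alpha$ lies in $C_\alpha$ and on a hyperplane cutting off mass $\alpha$. Taking this hyperplane as $H_0$ gives $z=b(H_0)$ and
$$\partial C_\alpha\subset\{D\ge D(z)\}\subset C_\alpha .$$
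The first inclusion shows that points of equal Tukey depth have equal $D$. The second shows that points of smaller Tukey depth have smaller $D$. ∎

**Lemma 2 (Equal tails).** *A regular density on $\mathbb R^n$, $n\ge2$, is a shell mixture over $(K_t)$ if and only if, for every $t$ and every line meeting $\operatorname{int}K_t$, the two half-lines outside $K_t$ have equal mass. In particular, restrictions of shell mixtures to flats of dimension at least two are shell mixtures.*

*Proof.* For a direction $w$, let $\sigma_w$ exchange the endpoints of every chord of every $K_t$ parallel to $w$, fixing points of tangency and $\mu_0$. The tail condition for direction $w$ says that $\sigma_w$ preserves the mass distribution on each line of that direction. By Fubini's theorem and continuity, this is equivalent to $\sigma_w$ preserving the whole distribution.

Identify $\partial K_t$ with the unit sphere through $x\mapsto\Sigma_t^{-1/2}(x-\mu_t)$. Then $\sigma_w$ becomes the orthogonal reflection along $\Sigma_t^{-1/2}w$. For a countable dense set of $w$, these reflections generate a dense subgroup of the orthogonal group. Invariance under all $\sigma_w$ therefore means that almost all conditional distributions given $\lambda$ are uniform. ∎

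**Lemma 3 (Gluing).** *Let $3\le r\le d$. Suppose that each $r$-flat $F$ carries an ellipsoidal family with level function $\lambda_F$, and that the sign of $\lambda_F(x)-\lambda_F(y)$ is the same for all $F\ni x,y$. Then these families are the sections of one ellipsoidal family in $\mathbb R^d$.*

*Proof.* Write $x\preceq y$ if $\lambda_F(x)\le\lambda_F(y)$. Any four points lie in an $r$-flat. Hence $\preceq$ is a total preorder, and every plane meets $K(y)=\{x:x\preceq y\}$ in a solid ellipse, a point or the empty set. So $K(y)$ is convex and compact, and it is either $\{y\}$ or has interior points. In the second case it is an ellipsoid by (F1).

An $r$-flat through $x$, $y$ and an interior point of $K(y)$ shows that $x\in\partial K(y)$ exactly when $x$ and $y$ are equivalent. Thus the sets $K(y)$ are strictly nested and their boundaries cover $\mathbb R^d$. By compactness they share a point $\mu_0$. Nothing is strictly below $\mu_0$, so $K(\mu_0)=\{\mu_0\}$. Take $K_t=K(\mu_0+te_1)$. ∎

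## S.2 The three-dimensional case

For $p=1$, the *center* of a line will mean its conditional median. For $p=2$, it will mean its conditional mean. We identify the oriented plane $\{u\cdot x=y\}$ with $(u,y)\in S^2\times\mathbb R$.

**Lemma 4.** *Let $f$ be regular on $\mathbb R^3$ and $p\in\{1,2\}$. Suppose that every plane $(u,y)$ contains a point $c(u,y)$ that is the center of every line through it in that plane. Then:*

1. *Through each point of $S^2\times\mathbb R$ passes the graph of a unique solution $h:S^2\to\mathbb R$ of*
$$dh=c(u,h)\cdot du.\tag{3}$$
*It has the form $h(u)=u\cdot\mu\pm(u^\top\Sigma u)^{1/2}$, with $\Sigma$ positive definite or zero.*
2. *The solutions with the plus sign are the support functions of an ellipsoidal family, and $c$ is the deepest point of each plane.*
3. *If $p=1$, then $X$ is a shell mixture over this family.*

*Proof.* For $v\ne0$ define the smooth function
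$$\chi(x,v)=\int\operatorname{sign}(s)\,|s|^{p-1}f(x+sv)\,ds .$$
It is positively homogeneous of degree $-p$ in $v$, and it vanishes exactly when $x$ is the center of $x+\mathbb Rv$. Put
$$\Phi(x,v)=\begin{cases}\displaystyle\int\frac{f(x+sv)-f(x)1_{|s|\le1}}{|s|}\,ds,&p=1,\\[2mm] \displaystyle\int f(x+sv)\,ds,&p=2.\end{cases}$$
Then
$$\nabla_x\chi=\nabla_v\Phi,\qquad v\cdot\nabla_x\chi=\begin{cases}-2f(x),&p=1,\\-\Phi(x,v),&p=2.\end{cases}\tag{4}$$
In particular, the matrix $(\partial_{x_i}\partial_{v_j}\chi)$ is symmetric. This is the equation of John (1938).

*Step 1: $c$ is smooth.* The point $c$ is unique, since two such points would both be the center of the line joining them. It is locally bounded: a plane meeting a given ball has $c$ as the center of a line meeting that ball, and such lines form a compact set. The defining property is closed under limits, so $c$ is continuous.

For nonzero $v\perp u$, let $G(v)$ be the projection of $\nabla_x\chi(c,v)$ onto $u^\perp$. By (4), $v\cdot G(v)<0$ for every such $v$, so the vectors $G(v)$ span $u^\perp$. Choose $v_1,v_2$ with $G(v_1),G(v_2)$ independent. The implicit function theorem, applied to $\chi(c,v_1)=\chi(c,v_2)=0$, shows that $c$ is smooth.

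*Step 2: integrability.* For $w\perp u$, let $Rw$ be the derivative of $c$ in the direction $(du,dy)=(w,c\cdot w)$. Since $u\cdot c=y$, the map $R$ sends $u^\perp$ to itself. Differentiate $\chi(c,v)=0$ in this direction, with $dv=-(v\cdot w)u$ to keep $v\perp u$. This gives
$$R^\top G(v)=\rho(v)\,v,\qquad \rho(v)=u\cdot\nabla_v\chi(c,v).\tag{5}$$

If $R$ is singular, the left side of (5) stays in a fixed line. Then $\rho$ vanishes off that line, hence everywhere, and so $R=0$.

If $R$ is invertible, put $N=(R^\top)^{-1}$. Then $G(v)=\rho(v)Nv$, so neither $\rho(v)$ nor $v\cdot Nv$ vanishes. By (4), $G$ is the gradient of $\Phi(c,\cdot)$ on $u^\perp$, whose level sets are closed curves around the origin. These curves are orbits of the linear vector field $JNv$, where $J$ is the quarter turn. The flow preserves the area they enclose, so $\operatorname{tr}(JN)=0$. Hence $N$ is symmetric and definite, and $\Phi(c,\cdot)$ is a function of $v\cdot Nv$. By homogeneity,
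$$G(v)=\text{const}\cdot|v\cdot Nv|^{-(p+1)/2}Nv.\tag{6}$$

In both cases $R$ is symmetric. The form $\vartheta=dy-c\cdot du=u\cdot dc$ therefore satisfies $d\vartheta=0$ on $\ker\vartheta$. By the Frobenius theorem, $S^2\times\mathbb R$ is foliated by surfaces that are locally graphs of solutions of (3).

*Step 3: quadrics.* Near a plane with $R\ne0$, the map $c$ is a local diffeomorphism, because $u\cdot\partial_yc=1$. It carries the leaves to the level surfaces of a smooth function $\lambda$ with $\nabla\lambda$ nonzero and parallel to $u$. Write $\Lambda=\nabla^2\lambda$. On tangent planes, $\Lambda$ is a nonzero multiple of $N$, and so is definite.

Since $\chi(x,v)=0$ whenever $v\cdot\nabla\lambda(x)=0$, we can write $\chi=(v\cdot\nabla\lambda)A$ with $A$ smooth. On the set $v\cdot\nabla\lambda=0$ we have $\nabla_x\chi=A\Lambda v$. So (6) gives, near this set,
$$A=A_0+(v\cdot\nabla\lambda)A_1,\qquad A_0=a(x)\,|v\cdot\Lambda v|^{-(p+1)/2},$$
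with $a\neq0$ and $A_1$ smooth. For $p=1$, (4) gives $|a|=2f$.

On the same set, John's equation reads
$$\nabla_xA\wedge\nabla\lambda+\Lambda v\wedge\nabla_vA=0 .$$
Since $\nabla_vA_0$ is parallel to $\Lambda v$, this reduces to
$$(\nabla_xA_0+2A_1\Lambda v)\wedge\nabla\lambda=0 .$$
Hence $w\cdot\nabla_xA_0=0$ for all tangent $v,w$ with $w\cdot\Lambda v=0$. That is,
$$\tfrac{p+1}{2}\,\nabla^3\lambda(v,v,w)=(\partial_w\log|a|)\;v\cdot\Lambda v .$$
Let $v$ run over the ellipse $|v\cdot\Lambda v|=1$ in the tangent plane, with velocity $w$, and integrate. Both sides of the result are odd in $v$, so the constant of integration is zero. For all tangent $v$ we obtain
$$\nabla^3\lambda(v,v,v)=\tfrac{6}{p+1}\,(\partial_v\log|a|)\;v\cdot\Lambda v.\tag{7}$$

Write a level surface as the graph of a function $\phi$ over a tangent plane. At the base point,
$$\lambda_u\phi_{vv}=-\lambda_{vv},\qquad \lambda_u\phi_{vvv}=-\lambda_{vvv}-3\lambda_{uv}\phi_{vv}.$$
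By (7) and (F2), the surface lies in a quadric $\{q=0\}$.

If this surface is $\{\lambda=t\}$, write $q=(\lambda-t)\nu$ with $\nu$ smooth and nonzero. Three differentiations along a tangent vector $v$ give
$$\nabla^3\lambda(v,v,v)=-3(\partial_v\log|\nu|)\,v\cdot\Lambda v .$$
For $p=1$, comparison with (7) shows that $f\nu$ is locally constant on the surface. Thus, for $p=1$,
$$\frac{f}{|\nabla\lambda|}=\frac{\text{const}}{|\nabla q|}\quad\text{on each level surface.}\tag{8}$$
The measure with density $1/|\nabla q|$ with respect to area is, on an ellipsoid, a multiple of the affine image of the uniform distribution on the sphere. On a paraboloid it has infinite mass.

*Step 4: the leaves.* If $R=0$ on a whole leaf, then $c$ is a constant $x_0$ on it. The leaf is then an open subset $O$ of the surface $\mathcal N$ of oriented planes through $x_0$.

Otherwise, let $O$ be a component of $\{R\ne0\}$ in the leaf. By Step 3, $c(O)$ lies in a surface $\mathcal Q$ that is an ellipsoid, an elliptic paraboloid or one sheet of a two-sheeted hyperboloid. The set $O$ is open in the connected surface $\mathcal N$ of suitably oriented tangent planes of $\mathcal Q$.

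In both cases $O=\mathcal N$. If not, follow a smooth path in $\mathcal N$ from $O$ to its first point outside $O$. The form $\vartheta$ vanishes along this path, so the endpoint lies in the same leaf. In the second case, $R$ at the endpoint is by continuity the inverse shape operator of $\mathcal Q$, and so is nonzero. Either way the endpoint belongs to $O$, a contradiction.

A hyperboloid has convergent sequences of tangent planes whose contact points tend to infinity. Continuity of $c$ rules this out. In the remaining cases $\mathcal N$ is closed in $S^2\times\mathbb R$, so it is the whole leaf. It remains to exclude paraboloids.

Let $p=2$. Every tangent line of $\mathcal Q$ has its mean at the contact point. Take a plane cutting $\mathcal Q$ in a parabola. By (2), the outer half-planes bounded by the tangents of this parabola all have the same positive mass. But these half-planes leave every compact set, a contradiction.

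Let $p=1$. Reversing orientations if necessary, the leaf is the graph of a function $h$ on an open hemisphere, and $h$ is unbounded above. Fix $u_0$ in this hemisphere. For $t>h(u_0)$, the leaf through $(u_0,t)$ cannot be a graph over the whole sphere, as it would cross the graph of $h$. So all these leaves come from paraboloids. Their union is open, and $t$ is a smooth function without critical points on it.

On this union, $c$ is at most two-to-one. Indeed, suppose that two distinct unoriented planes share the point $c$. Then $\nabla_v\chi(c,v)=0$ for $v$ along their intersection, whereas $\rho(v)\ne0$. The coarea formula and (8) now give $\int f=\infty$, a contradiction. This proves assertion 1.

*Step 5: the family.* Index the solutions by $t=h(e_1)$. For each $u$, the map $t\mapsto h_t(u)$ is an increasing homeomorphism of $\mathbb R$. So the width $h_t(u)+h_t(-u)$ increases strictly from $-\infty$ to $\infty$. By assertion 1, its sign does not depend on $u$.

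Thus one solution $h_{t_0}$ is linear, and those with $t>t_0$ are support functions of strictly nested ellipsoids. These vary continuously, shrink to a point and exhaust $\mathbb R^3$, so they form an ellipsoidal family. Every plane supports one member, and by (3) the contact point is $c$. This proves assertion 2. Assertion 3 follows from (8) and the coarea formula. ∎

## S.3 The classification

**Proof of Theorem 1:**

*(1) implies (2).* A $k$-optimal function attains its maximum over a $(k+1)$-flat $\Pi$ at some $c$. Then $b(L)=c$ for every $k$-flat with $c\in L\subset\Pi$. Apply Lemma 1.

*(2) implies (3).* We first show:

$(*)$ There is an ellipsoidal family such that $b(L)$ is the deepest point of every $k$-flat $L$.

Suppose first that $d=k+2$, and let $c(u,y)$ be the center of halfspace symmetry of the hyperplane $\{u\cdot x=y\}$. For a three-dimensional subspace $E$ and $u\in E$, the conditional distribution of $P_EX$ given $u\cdot X=y$ is halfspace symmetric about $P_Ec(u,y)$. By Lemma 1, Lemma 4 applies to $P_EX$ with $p=2$. So (3) can be solved along any path in the unit sphere of $E$, with a result depending only on the endpoints and the initial value.

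Define $h_t(u)$ by solving (3) along a great circle from $e_1$ to $u$ with initial value $t$, and extend it homogeneously. Any two vectors lie, together with $e_1$, in a three-dimensional subspace, and there $h_t$ is one of the solutions in Lemma 4. Consequently the odd part of $h_t$ is linear. Its even part has constant sign, and the square of the even part satisfies the parallelogram law. So $h_t$ solves (3) and has the form given in Lemma 4 on all of $\mathbb R^d$.

Step 5 of that lemma now applies unchanged. It gives an ellipsoidal family for which $c$ is the deepest point of each hyperplane. Every $k$-flat lies in a hyperplane with the same deepest point, so Lemma 1 yields $(*)$.

For general $d$, apply this to each $(k+2)$-flat $F$. By Proposition 1, on each $(k+1)$-flat $\Pi\subset F$ the function $e^{-\lambda_F}$ orders points as does the Tukey depth of $f|_\Pi$. Any two $(k+1)$-flats through given points $x,y$ are joined by a chain of such flats in which neighbors lie in a common $(k+2)$-flat. Hence the order of $x$ and $y$ does not depend on $F$, and Lemma 3 proves $(*)$.

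By $(*)$ and Lemma 1, we have:

$(**)$ In each $(k+1)$-flat $\Pi$ meeting $\operatorname{int}K_t$, all $k$-flats supporting $K_t\cap\Pi$ cut off the same mass.

Let $\dim E=m$. The preimage under $P_E$ of a line in $E$ is a $(k+1)$-flat. So $(**)$ gives the equal-tail condition for $P_EX$ and $(P_EK_t)$. By Lemma 2, $P_EX$ is a shell mixture, with mixing distribution
$$\pi_E(0,t]=P(X\in K_t+E^\perp).$$

Suppose that two $k$-dimensional subspaces $V,V'$ lie in a $(k+1)$-dimensional subspace $W$. By $(**)$, the sets $K_t+V$ and $K_t+V'$ have equal mass on every translate of $W$. Any two $k$-dimensional subspaces are joined by a chain of such pairs, so $\pi_E$ does not depend on $E$. Every $u$ belongs to some $E$, and equation (1) follows.

*(3) implies (1).* Fix $t>0$, a subspace $W$ of dimension $k+1$ and a unit vector $w\in W$. Put $E_0=W^\perp$ and $E=E_0+\mathbb Rw$. By equation (1), $P_EX$ is a shell mixture with mixing distribution $\pi$. The measure
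$$B\mapsto P(P_{E_0}X\in B,\ P_EX\notin P_EK_t)$$
on $E_0$ therefore has Fourier transform
$$\int_{s>t}e^{iu\cdot\mu_s}\,\Omega_m(u^\top\Sigma_su)\,\pi(ds),\qquad u\in E_0,$$
which does not depend on $w$.

Let $z\in\operatorname{int}P_{E_0}K_t$ and $\Pi=z+W$. By Lemma 2, the density of this measure at $z$ is twice the mass cut off in $\Pi$ by the $k$-flat that supports $K_t\cap\Pi$ with outer normal $w$. This quantity is continuous in $z$, so $(**)$ holds.

By Lemma 1, every $k$-flat touching some $K_t$, $t>0$, has its mean at the contact point. Flats through $\mu_0$ follow by continuity. Thus $e^{-\lambda}$ is $k$-optimal.

Finally, apply Proposition 1 in a $(k+1)$-flat through two given points. It shows that all $k$-optimal centrality functions order these points in the same way. ∎

**Proof of Proposition 2:** For small $\varepsilon$, the support functions $h_t(u)=u\cdot\mu_t+(u^\top\Sigma_tu)^{1/2}$ satisfy $\partial_th_t(u)\ge|u|/2$. So they define an ellipsoidal family.

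Let $\zeta$ be smooth with compact support in $(0,\infty)$ and equal to one on the supports of $a$ and $B$. The right side of (1) equals $e^{-|u|^2/2}+F_\varepsilon(u)-F_0(u)$, where
$$F_\varepsilon(u)=\int\zeta(t)\,e^{iu\cdot\mu_t}\,\Omega_m(u^\top\Sigma_tu)\,\pi(dt).$$
The function $\Omega_m$ is entire with $|\Omega_m(z)|\le e^{\sqrt{|z|}}$. Hence $F_\varepsilon$ is entire of exponential type, uniformly in small $\varepsilon$.

The standard Bessel asymptotics give, for $r\ge1$,
$$\Omega_m(r^2)=e^{ir}s_+(r)+e^{-ir}s_-(r),\qquad |s_\pm^{(j)}(r)|\le C_jr^{-j}.$$
For large real $u$, the two phases in $F_\varepsilon$ are thus $h_t(u)$ and $-h_t(-u)$. Their first $t$-derivatives have modulus at least $|u|/2$, and all their $t$-derivatives are $O(|u|)$. The amplitudes have bounded $t$-derivatives. Repeated integration by parts gives $|F_\varepsilon(u)|\le C_j(1+|u|)^{-j}$ for every $j$, uniformly in $\varepsilon$.

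By the Paley–Wiener theorem, $F_\varepsilon-F_0$ is the Fourier transform of a smooth function supported in a fixed ball. This function is real and has integral zero. By dominated convergence, it tends to zero with all its derivatives as $\varepsilon\to0$. Adding it to the standard normal density gives a regular log-concave density for small $\varepsilon$.

By Theorem 1, the distribution determines the sets $K_t$. They would be concentric and homothetic if it were elliptical, and symmetric about $\mu_0=0$ if it were centrally symmetric. ∎

**Proof of Theorem 2:** Let $X$ be a shell mixture. In Lemma 2, let $t$ decrease to the minimum of $\lambda$ on a line. This shows that the deepest point of the line is its median, so $e^{-\lambda}$ has the required property.

Conversely, the maximizer of the given function on a plane is the median of every line through it in that plane. By Lemma 4 with $p=1$, the restriction of $f$ to each $3$-flat $F$ is a shell mixture. By Lemma 2, $e^{-\lambda_F}$ orders two points as does the univariate Tukey depth on the line joining them. This order does not depend on $F$, so Lemma 3 gives a single ellipsoidal family. The equal-tail condition holds on every line, and Lemma 2 completes the proof. ∎

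## S.4 Rigidity

For compact intervals $I$, let $\omega_I$ denote either always the arcsine distribution on $I$ or always the uniform distribution on $I$.

**Lemma 5.** *Let $T$ be continuously differentiable on $I$ with $T'>0$, and let $S=\{y\in I:T'(y)>\theta\}$. Then*
$$\omega_{T(I)}(T(S))\ge\omega_I(S).$$
*The inequality is strict if $T'-\theta$ takes both signs on $I$.*

*Proof.* In the uniform case, the claim says that the average of $T'$ over $S$ is at least its average over $I$.

In the arcsine case, let $\Gamma\eta(y)$ be the mean of the two averages of a function $\eta$ over the parts of the interval to the left and to the right of $y$. This Markov operator preserves the arcsine distribution (Diaconis and Freedman, 1999). Indeed, on $[0,1]$, with $w(y)=(y(1-y))^{-1/2}$,
$$\frac12\int_x^1\frac{w(y)}{y}\,dy+\frac12\int_0^x\frac{w(y)}{1-y}\,dy=\sqrt{\frac{1-x}{x}}+\sqrt{\frac{x}{1-x}}=w(x).$$

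Let $I=[l,r]$ and $T_s(y)=(1-s)y+sT(y)$ for $s\in[0,1]$. Put $\omega_s=\omega_{T_s(I)}$ and $S_s=T_s(S)$. Up to a constant factor, $\omega_s(S_s)$ equals
$$\int_S\frac{T_s'(y)\,dy}{\sqrt{(T_s(r)-T_s(y))(T_s(y)-T_s(l))}} .$$
Define $\eta$ on $T_s(I)$ by $\eta\circ T_s=(T'-1)/(1-s+sT')$. The logarithmic derivative of the integrand with respect to $s$ is the bounded function $(\eta-\Gamma\eta)\circ T_s$.

Since $\eta\circ T_s$ is a strictly increasing function of $T'$, there is a constant $\theta_s$ such that $\xi=\eta-\theta_s$ satisfies $\operatorname{sign}(\xi\circ T_s)=\operatorname{sign}(T'-\theta)$. In particular $S_s=\{\xi>0\}$. Using invariance,
$$\frac{d}{ds}\,\omega_s(S_s)=\int\xi_+\,d\omega_s-\int_{S_s}\Gamma\xi\,d\omega_s=\int_{S_s^c}\Gamma\xi_+\,d\omega_s+\int_{S_s}\Gamma\xi_-\,d\omega_s .$$
This is nonnegative, and it is positive if $\xi$ takes both signs. ∎

**Lemma 6.** *Let a regular density on $\mathbb R^m$ be a shell mixture over $(K_t)$, and let $j\in\{1,2\}$ with $j\le m-1$. If the mean of every $j$-flat is its deepest point, then the $K_t$ are concentric and homothetic.*

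*Proof.* Any two rays from $\mu_0$ lie in a $(j+1)$-flat. By Lemma 2 we may restrict to such a flat and so assume $m=j+1$. Let $Y$ have the given density.

For a unit vector $u$, put $I_t(u)=[-h_t(-u),h_t(u)]$, where $h_t$ is the support function of $K_t$. The distribution of $u\cdot Y$ is $\int\omega_{I_t(u)}\,\pi(dt)$, where $\omega$ is arcsine for $m=2$ and uniform for $m=3$.

Let $T$ be the increasing map carrying the distribution of $u\cdot Y$ to that of $u'\cdot Y$. It is smooth with $T'>0$. By Lemma 1, the mass beyond $h_t(u)$ does not depend on $u$, so $T(I_t(u))=I_t(u')$. For $S=\{T'>\theta\}$ we obtain
$$\int\omega_{I_t(u)}(S)\,\pi(dt)=P(u\cdot Y\in S)=P(u'\cdot Y\in T(S))=\int\omega_{T(I_t(u))}(T(S))\,\pi(dt).$$

Suppose that $T'$ is not constant, and choose $\theta$ strictly between two of its values. By Lemma 5, the last integrand is at least the first for all $t$, and strictly larger for all large $t$. Since the density is positive, $\pi$ has unbounded support. This is a contradiction, so $T$ is affine.

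Taking $u'=-u$ shows that $T$ has slope one and that the midpoint of $I_t(u)$ does not depend on $t$. Taking general $u'$ shows that the ratio of the lengths of $I_t(u')$ and $I_t(u)$ does not depend on $t$. ∎

**Proof of Theorem 3:** If $X$ is elliptical, the conditional distribution on every flat is centrally symmetric about the point of that flat closest to the center in Mahalanobis distance. This gives (b)–(e).

Assume (d). A fixed point on a coordinate plane is the mean of both coordinate lines through it. As the coordinate system varies, we get $b(L)=b(\Pi)$ for every plane $\Pi$ and every line $L$ with $b(\Pi)\in L\subset\Pi$. By Lemma 1, this is (c) with $k=1$.

Assume (b) or (c), and set $k'=k+1$ in case (c). Theorem 1 gives an ellipsoidal family satisfying equation (1) with $m=d-k$. The mean of every $k'$-flat is its deepest point. In case (b), this holds because the function is a strictly decreasing function of $\lambda$. In case (c), it holds because both points are centers of halfspace symmetry.

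Let $\dim E=m$ and $j=k'-k$, so that $j\le\min(2,m-1)$. The preimage of a $j$-flat of $E$ is a $k'$-flat, and both means and deepest points commute with projection. Lemma 6 applied to $P_EX$ shows that the $P_EK_t$ are concentric and homothetic. As $E$ is arbitrary and $m\ge2$, so are the $K_t$. By equation (1), the characteristic function of $X-\mu_0$ depends only on $u^\top\Sigma_1u$. Hence $X$ is elliptical.

Finally, assume (e). By Theorem 2, $X$ is a shell mixture. A line $L$ with deepest point $x$ lies in a plane $\Pi$ with the same deepest point. Both $x$ and the maximizer of the given function on $\Pi$ are medians of all lines through them in $\Pi$, so they coincide.

This maximizer gives the conditional median of every linear form, so $f|_\Pi$ is halfspace symmetric about $x$. By Lemma 1, $b(L)=x$. Lemma 6 with $m=d$ and $j=1$ shows that $X$ is elliptical. ∎

**Proof of Theorem 4:** If $X$ is elliptical, the Mahalanobis depth built from its location and shape belongs to $\mathcal D$ and has $\Delta=0$.

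Conversely, let $\Delta(D_n)\to0$, with maximizers $y_n$. The distributions of $L_1$ and $L_2$ have positive densities. Passing to a subsequence, we may assume that $y_n\to b$ on almost every line and almost every plane.

We use convergence of closed convex sets on bounded regions, for which every sequence has a convergent subsequence. Suppose that upper level sets of $D_n$ converge to a set $C$ with nonempty interior. Then
$$b(L)\in C\quad\text{for every line $L$ meeting }C.\tag{9}$$
Indeed, a line meeting $\operatorname{int}C$ eventually meets these level sets, which then contain $y_n(L)$. This proves (9) for almost every such line, and continuity of $b$ gives the rest.

Since $D_n(X)$ has no atoms, for each $j\ge2$ there is an upper level set $C_{n,j}$ of probability $1/j$. Along a diagonal subsequence, $C_{n,j}\to C_j$ for all $j$. Each $C_j$ has probability $1/j$ and hence nonempty interior.

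The set $C_\infty=\bigcap_jC_j$ is convex and null, so it lies in a hyperplane. By (9), a line crossing this hyperplane at $x\in C_\infty$ has mean $x$. By continuity, so does every line through $x$. Hence $C_\infty$ contains at most one point.

Take a plane $\Pi$ such that $y_n(\Pi)\to x=b(\Pi)$ and $x\notin C_\infty$. Almost every plane qualifies. Put $a_n=\max_\Pi D_n$ and $B_n=\{D_n\ge a_n\}$. For some $j$ and all large $n$ we have $y_n(\Pi)\notin C_{n,j}$, so $B_n\supset C_{n,j}$.

The convex set $\{D_n>a_n\}$ differs from $B_n$ by a null set, so it contains $\operatorname{int}B_n$. Thus $\Pi$ misses $\operatorname{int}B_n$, and $B_n$ lies in a closed halfspace whose boundary contains $\Pi$. Along a subsequence, $B_n$ converges to a set $B\ni x$ with nonempty interior, contained in such a halfspace $H^-$.

Suppose that a line $L$ with $x\in L\subset\Pi$ has $b(L)\ne x$. Tilt $L$ slightly about $x$, so that the ray containing $b(L)$ leaves $H^-$. By continuity, the mean of the tilted line lies outside $H^-$. But this line meets $B$ at $x$, contradicting (9).

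Hence $b(L)=b(\Pi)$ for all lines $L$ with $b(\Pi)\in L\subset\Pi$. This holds for almost every plane, and by continuity for every plane. By Lemma 1 and Theorem 3(c), $X$ is elliptical. ∎
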